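# Graph-Regularized Sigma-Pi-Sigma Networks: A Short Convergence Proof and the Role of Boundedness

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan, Huang, Zurada, Peng and Li stated boundedness, weak convergence and strong convergence theorems for the online gradient training of Sigma-Pi-Sigma neural networks with an entropy error and a graph penalty. This paper proves their strong convergence theorem, under its original assumptions, from one elementary inequality used twice. The same argument gives weak convergence whenever the output weights are bounded. Their other two theorems, which assert boundedness and weak convergence with no such condition, are false as stated. On a problem with three weights and three samples, admissible learning rates make both the weights and the gradients unbounded.

## I. Introduction

The Sigma-Pi-Sigma neural network (SPSNN) [2] forms its output from a weighted sum of products of hidden units. Graph regularization, applied to backpropagation in [3], penalizes differences between the hidden representations of similar samples. Fan et al. [1] combined the two with an entropy error. They asserted that under online training the weights stay bounded, the gradient tends to zero (weak convergence), and the weights converge if they remain in a compact region with finitely many stationary points (strong convergence).

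Their proof expands the error layer by layer, introduces constants up to $C_{16}$, and invokes three lemmas without proof. It also contains an error. The boundedness argument starts from the convergence of the series of learning rates, which is assumed to diverge. The weak convergence argument then relies on that bound. A simplification must therefore also determine which of the assertions are true.

The contributions are as follows.

(1) The strong convergence theorem [1, Theorem IV.3] is proved in full. One inequality, applied to a single epoch, shows that the error converges. Applied to a block of epochs, it shows that the gradient tends to zero.

(2) Weak convergence is proved assuming only that the output weights are bounded. No bound on the hidden weights is assumed.

(3) Counterexamples refute [1, Theorems IV.1 and IV.2], so the extra hypothesis in (2) cannot simply be deleted.

Section II reviews the penalty and earlier proofs, and Section III specifies the algorithm. Sections IV and V state the theorems and the counterexamples. Section VI concludes, and the remaining proofs are collected in the Appendix.

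## II. Related Work

### A. Graph Laplacian Matrix

Let $X=(X^1,\dots,X^J)\in\mathbb R^{P\times J}$ contain the training inputs. Following [1], join distinct samples with the same label by an edge of Gaussian weight $\omega_{ij}>0$, and put $d_i=\sum_j\omega_{ij}$. The normalized Laplacian is the symmetric matrix $L$ determined by

$$
x^TLx=\sum_{\text{edges }\{i,j\}}\omega_{ij}\left(\frac{x_i}{\sqrt{d_i}}-\frac{x_j}{\sqrt{d_j}}\right)^2 .
$$

The convergence proofs use only that $A=XLX^T$ is symmetric and positive semidefinite.

### B. Convergence Proofs for Online Gradient Methods

Convergence of cyclic gradient methods under suitable smoothness bounds is classical. See Mangasarian and Solodov [4], Bertsekas and Tsitsiklis [5], and Wu et al. [6]. The usual proof derives a descent estimate for one epoch and sums it to obtain $\sum_k\eta_k\|\nabla E\|^2<\infty$. This gives only $\liminf\|\nabla E\|=0$, so a further argument must exclude repeated crossings of the gradient norm between two levels. Recent versions are [7, Proposition 3.3] and, for batch descent, [8, Theorem 3.7]. In [1], that step is delegated to Lemma A.2.

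The closest approach to the present one expands the error over a *time window*, that is, a block of steps with a prescribed total learning rate. This idea comes from stochastic approximation and is used by Tadić [9] and by Qiu, Ma and Milzarek [10] in more general, stochastic settings. For example, the proof of [10, Theorem 4.1] partitions time into windows, bounds the accumulated errors and the displacement in each, absorbs them into a descent estimate, and telescopes.

The proof below borrows the window but settles for a crude $O(s^2)$ remainder on a window of length $s$. This estimate is no harder than the usual one for a single epoch. It suffices because $s$ can be sent to zero after the iteration count has gone to infinity. The weighted gradient series, the crossing argument, the partition and the error sequences are then all unnecessary. Two further devices are standard: adding a tail sum to make the error monotone, as in [7], [10], and the Ostrowski-type argument for sequences with finitely many limit points [11, Section 14.1]. Both are written out below.

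Patel and Berahas [8] constructed objective functions on which descent with diminishing rates diverges with nonvanishing gradients. Section V shows that this behavior also occurs for the particular network, loss and penalty of [1].

## III. Algorithm Description

### A. SPSNN With Entropy Error

Let $g(r)=1/(1+e^{-r})$. The weight vector $W=(W_0,W_1,\dots,W_N)$ consists of output weights $W_0\in\mathbb R^Q$ and hidden weights $W_1,\dots,W_N\in\mathbb R^P$. Given index sets $\Lambda_q\subseteq\{1,\dots,N\}$, the network computes

$$
\zeta_q^j=\prod_{n\in\Lambda_q}g(W_n\cdot X^j),\qquad z_j=W_0\cdot\zeta^j,\qquad y^j=g(z_j),
$$

where an empty product equals $1$. For a target $O^j\in[0,1]$, the entropy error is

$$
\widetilde E_j=O^j\ln\frac{O^j}{y^j}+(1-O^j)\ln\frac{1-O^j}{1-y^j}\ge 0,
$$

with $0\ln0=0$. Its gradient is $(g(z_j)-O^j)\nabla z_j$.

### B. Online Gradient Algorithm With Graph Regularization

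The regularized error [1, (III.8)] is

$$
E=\sum_{j=1}^JE_j,\qquad E_j=\widetilde E_j+\frac{\lambda}{2J}\sum_{n=1}^NW_n^TAW_n,\qquad\lambda>0. \tag{III.1}
$$

From an arbitrary $W^0$, epoch $k=0,1,\dots$ performs the updates

$$
W^{kJ+j}=W^{kJ+j-1}-\eta_k\nabla E_j(W^{kJ+j-1}),\qquad j=1,\dots,J. \tag{III.2}
$$

Write $U^k=W^{kJ}$ for the weights at the start of epoch $k$.

In the printed formula [1, (III.13)], the penalty term lies outside the factor $-\eta_k$ and carries an extra sum over $n$. We treat these as misprints, since the analysis in [1] is that of the gradient step (III.2). Section V shows that the literal formula does not rescue the two false assertions.

## IV. Main Results

The assumptions are those of [1].

**(A1)** The function $g$ is $C^2$, and $g,g',g''$ are bounded. This holds automatically for the logistic function.

**(A2)** The sequence $\{W^t\}$ lies in a compact set $\Omega$, and $\Omega_0=\{W\in\Omega:\nabla E(W)=0\}$ is finite.

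**(A3)** $0<\eta_k<1$, $\ \sum_k\eta_k=\infty$, and $\sum_k\eta_k^2<\infty$.

The theorems concern the sequence (III.2) and are numbered in parallel with [1].

**Theorem IV.1 (Boundedness).** *Assume (A1) and (A3), and suppose that $\{W_0^t\}$ is bounded. Then $\{AW_n^t\}$ is bounded for $n=1,\dots,N$. In particular, $\{W^t\}$ is bounded if $A$ is nonsingular.*

**Theorem IV.2 (Weak convergence).** *Assume (A1) and (A3), and suppose that $\{W_0^t\}$ is bounded. Then $E(W^t)$ converges and*

$$
\lim_{t\to\infty}\|\nabla E(W^t)\|=0 .
$$

**Theorem IV.3 (Strong convergence).** *Assume (A1), (A2) and (A3). Then there is $W^*\in\Omega_0$ such that*

$$
\lim_{t\to\infty}W^t=W^* .
$$

**Remark.** Theorem IV.3 has exactly the hypotheses of its counterpart in [1]. The first two theorems add a condition on $W_0$, which the graph penalty does not control. That condition becomes automatic if a term $\frac{\nu}{2J}\|W_0\|^2$ with $\nu>0$ is added to each $E_j$. Indeed, once $\nu\eta_k\le J$,

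$$
\|W_0^{t+1}\|\le\Bigl(1-\frac{\nu\eta_k}{J}\Bigr)\|W_0^t\|+\eta_k\sqrt Q\le\max\Bigl\{\|W_0^t\|,\frac{J\sqrt Q}{\nu}\Bigr\},
$$

and the proofs apply unchanged to the modified error.

## V. Counterexamples

### A. Failure of Boundedness

Take any network, any initial weights and any rates satisfying (A3), and let every target equal $1$. Each update increases the first output weight by $\eta_k(1-y^j)\zeta_1^j$. If the weights were bounded, the factor $(1-y^j)\zeta_1^j$ would have a positive lower bound. Since $\sum_k\eta_k=\infty$, that weight would then tend to infinity, a contradiction. Thus [1, Theorem IV.1] is false.

### B. Failure of Weak Convergence

The second example has two classes. Take $P=N=1$, $Q=2$, $\Lambda_1=\emptyset$ and $\Lambda_2=\{1\}$. Present the samples $(X^j,O^j)$ in the order

$$
(1,1),\qquad(1,0),\qquad(0,0).
$$

The graph has one edge, and $A=1$. Write $W_0=(a,b)$ and $W_1=v$, and put $z=a+bg(v)$ and $c=a+b/2$. Then

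$$
E=\ell(z)+\ln(1+e^c)+\frac\lambda2v^2,\qquad \ell(z)=\ln(1+e^z)+\ln(1+e^{-z}). \tag{V.1}
$$

**Theorem V.1.** *For every $\lambda>0$, the open set $S=\{W:E(W)<\ln(27/4)\}$ is nonempty. For every $W^0\in S$, there are rates satisfying (A3) for which*

$$
\limsup_{k\to\infty}\|U^k\|=\limsup_{k\to\infty}\|\nabla E(U^k)\|=\infty .
$$

Thus [1, Theorem IV.2] is false, even if the gradient is examined only between epochs.

The literal formula [1, (III.13)] fails as well. The example in Section V-A uses only the output update and is unaffected. For (V.1), the literal formula gives $|b_t|\le|b_0|+t$ and $v_{t+1}\ge\kappa v_t-|b_0|-t$, where $\kappa=1+\lambda/3$. If $v_0>\sum_{t\ge0}\kappa^{-t-1}(|b_0|+t)$, then $v_t$ grows exponentially, and $\partial_vE(W^t)\ge\lambda v_t-|b_t|\to\infty$.

## VI. Conclusion

A block of epochs with total learning rate $s$ acts as one full gradient step of size $s$, up to an error $O(s^2)$. This fact yields the strong convergence theorem of [1], and also weak convergence for bounded output weights. The unconditional boundedness and weak convergence assertions of [1] are false.

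The rates in Theorem V.1 are constructed along the trajectory and need not be monotone. Whether weak convergence holds without boundedness for every nonincreasing schedule satisfying (A3) is not decided here.

## Appendix

All norms are Euclidean or the induced operator norms.

**Lemma A.1.** *Let $K$ be a convex set on which $\|\nabla E_j\|\le B/J$ and $\|\nabla^2E_j\|\le B/J$ for every $j$. Let $k<m$, suppose that $W^t\in K$ for $kJ\le t\le mJ$, and put $s=\eta_k+\dots+\eta_{m-1}$. Then*

$$
E(U^m)\le E(U^k)-s\|\nabla E(U^k)\|^2+2B^3s^2. \tag{A.1}
$$

*Proof.* The rates of the individual updates from $U^k$ to $U^m$ add up to $Js$. Hence all these iterates lie within $Bs$ of $U^k$, and each gradient used differs from its value at $U^k$ by at most $B^2s/J$. Every epoch uses each $E_j$ once, so

$$
U^m-U^k=-s\nabla E(U^k)+r,\qquad\|r\|\le B^2s^2 .
$$

Since $\|\nabla E\|\le B$ and $\|\nabla^2E\|\le B$ on $K$, Taylor's formula gives

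$$
E(U^m)-E(U^k)\le\nabla E(U^k)\cdot(U^m-U^k)+\tfrac B2(Bs)^2\le-s\|\nabla E(U^k)\|^2+\tfrac32B^3s^2.\qquad\square
$$

**Proof of Theorem IV.1.** By (A1) and the bound on $W_0^t$, there is $H$ such that $\|\nabla_{W_n}\widetilde E_j(W^t)\|\le H$ for all $n,j,t$. Let $e$ be a unit eigenvector of $\lambda A/J$ with eigenvalue $\alpha>0$, and put $p_t=e\cdot W_n^t$. Once $\alpha\eta_k\le1$, an update in epoch $k$ satisfies

$$
|p_{t+1}|\le(1-\alpha\eta_k)|p_t|+\eta_kH\le\max\{|p_t|,H/\alpha\}.
$$

So the component of $W_n^t$ orthogonal to $\ker A$ is bounded. $\square$

**Proof of Theorem IV.2.** We need a set $K$ as in Lemma A.1 that contains all the iterates. If $\{W^t\}$ is bounded, as it is in Theorem IV.3, a closed ball will do and Theorem IV.1 is not needed. In general, Theorem IV.1 places the iterates in a convex set

$$
K=\{W:\|W_0\|\le R,\ \|AW_n\|\le R\text{ for }n=1,\dots,N\}.
$$

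On this set the penalty and, by (A1), each $z_j$ have bounded first and second derivatives. So does each $E_j$, because $\nabla\widetilde E_j=(g(z_j)-O^j)\nabla z_j$.

First take $m=k+1$ in (A.1). It says that the nonnegative sequence $E(U^k)+2B^3\sum_{i\ge k}\eta_i^2$ is nonincreasing. The tail sum tends to zero, so $E(U^k)$ converges.

Next fix $\delta>0$, and for each $k$ take the least $m>k$ for which $s\ge\delta$. By (A3), this $m$ exists and $s\to\delta$ as $k\to\infty$. Then (A.1) gives

$$
\|\nabla E(U^k)\|^2\le\frac{E(U^k)-E(U^m)}{s}+2B^3s\ \longrightarrow\ 2B^3\delta .
$$

Since $\delta$ is arbitrary, $\nabla E(U^k)\to0$.

Both limits extend to the whole sequence $\{W^t\}$, because the iterates of epoch $k$ lie within $B\eta_k$ of $U^k$, and $E$ and $\nabla E$ are Lipschitz on $K$. $\square$

**Proof of Theorem IV.3.** By (A2) and Theorem IV.2, every limit point of the bounded sequence $\{W^t\}$ lies in $\Omega_0$. Hence $\|W^t-\pi_t\|\to0$, where $\pi_t$ is a point of $\Omega_0$ nearest to $W^t$. Since $\|W^{t+1}-W^t\|\to0$, also $\|\pi_{t+1}-\pi_t\|\to0$. As $\Omega_0$ is finite, $\pi_t$ is eventually equal to a fixed point $W^*$, and $W^t\to W^*$. $\square$

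This completes the convergence proofs. The rest of the Appendix concerns only the counterexample.

**Proof of Theorem V.1.**

*Step 1: The set $S$.* Fix $v>0$ with $\ln4+\lambda v^2/2<\ln(27/4)$, set $a=-bg(v)$, and let $b\to\infty$. Then $z=0$ and $c\to-\infty$, so $E\to\ln4+\lambda v^2/2$. Thus $S$ is nonempty.

Differentiating (V.1) gives $\ell'(z)=2g(z)-1$ and

$$
\partial_bE-g(v)\,\partial_aE=g(c)\bigl(\tfrac12-g(v)\bigr),\qquad \partial_vE=\ell'(z)\,b\,g'(v)+\lambda v. \tag{A.2}
$$

Every stationary point therefore has $v=0$. When $v=0$ we have $z=c$, and with $y=g(z)$,

$$
E=-\ln\bigl(y(1-y)^2\bigr)\ge\ln(27/4).
$$

So $S$ contains no stationary point. Since $\ell(z)\ge|z|$, both $z$ and $v$ are bounded on $S$. As $a=z-bg(v)$, any sequence in $S$ with $\|W\|\to\infty$ has $|b|\to\infty$.

Steps 2 and 3 prove the following claim.

> For every $U\in S$ and $\varepsilon\in(0,1)$, a nonempty finite list of positive rates with sum of squares below $\varepsilon$ takes $U$ to a point of $S$ at which $|b|>1/\varepsilon$ and $|\partial_vE|>1/\varepsilon$.

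*Step 2: Leaving every ball within $S$.* Put $\gamma=\ln(27/4)-E(U)>0$. For an integer $R>\|U\|$, let $B$ be a constant as in Lemma A.1 for the closed ball of radius $R+1$ about the origin. Run the algorithm from $U$ with $\eta_k=\theta/(k+1)$, where $\theta\in(0,1)$ is so small that

$$
B\theta\le1,\qquad\sum_k\eta_k^2<\varepsilon/2,\qquad2B^3\sum_k\eta_k^2\le\gamma/3 .
$$

An epoch that starts in the ball of radius $R$ stays in the ball of radius $R+1$. By (A.1) with $m=k+1$,

$$
E(U^k)\le E(U)+\gamma/3 \tag{A.3}
$$

up to and including the first $k$ with $\|U^k\|>R$. Such a $k$ exists. Otherwise the iterates would be bounded, and Theorem IV.2 and (A.3) would give a stationary limit point in $S$.

Call this first exit point $Y_R=(a_R,b_R,v_R)\in S$, and put $\beta_R=b_Rg'(v_R)$. By Step 1, $g'(v_R)$ is bounded away from zero and $|b_R|\to\infty$ as $R\to\infty$. Hence $|\beta_R|\to\infty$ and $b_R=O(|\beta_R|)$.

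*Step 3: Making the gradient large.* If $\partial_vE(Y_R)$ is unbounded in $R$, the claim follows. Otherwise (A.2) shows that $\ell'(z)\to0$, and hence $z\to0$, at $Y_R$. In this case append one epoch with rate $\eta=\gamma/\beta_R^2$. All estimates below refer to $R\to\infty$.

Each of the three updates changes $a$ and $b$ by $O(\beta_R^{-2})$ and $v$ by $O(|\beta_R|^{-1})$. Consequently $bg'(v)=\beta_R+O(1)$ throughout the epoch. Since $X^j\in\{0,1\}$, update $j$ has

$$
\Delta v=-\eta X^j\bigl(g(z)-O^j\bigr)\,bg'(v)-\eta\lambda v/3 .
$$

Taylor's formula now gives

$$
\Delta z=bg'(v)\,\Delta v+O\bigl(\eta+|b|(\Delta v)^2\bigr)=-\gamma X^j\bigl(g(z)-O^j\bigr)+o(1).
$$

The values of $z$ after the three updates therefore tend to $\gamma/2$, $z_*$ and $z_*$, where

$$
z_*=\gamma\bigl(\tfrac12-g(\gamma/2)\bigr)\in(-\gamma/2,\,0).
$$

Meanwhile $c$ and $v$ change by $o(1)$. Both $\ell$ and $c\mapsto\ln(1+e^c)$ are $1$-Lipschitz, so by (A.3) the final error is at most $E(U)+\gamma/3+\gamma/2+o(1)$. The final point thus lies in $S$ for large $R$. At that point $|b|\to\infty$, and $|\partial_vE|\to\infty$ by (A.2) because $\ell'(z_*)\ne0$. Finally, $\eta^2<\varepsilon/2$ for large $R$. This proves the claim.

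*Step 4: The schedule.* Starting from $W^0$, apply the claim successively with $\varepsilon=2^{-i}$ for $i=1,2,\dots$, and concatenate the lists. Then $\sum_k\eta_k^2<1$, so every rate lies in $(0,1)$. Both $b$ and $\partial_vE$ are unbounded along $\{U^k\}$. Epoch $k$ changes $b$ by at most $3\eta_k$, which forces $\sum_k\eta_k=\infty$. Hence (A3) holds. $\square$
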